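\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Tau}{\mathrm{T}}
\newcommand{\wco}{\mathbf{WCO}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\aVal}{aVal}
\DeclareMathOperator{\cVal}{cVal}
\DeclareMathOperator{\acVal}{acVal}
\tikzset{sys/.style={draw,circle,minimum size=7mm,inner sep=1pt},
         env/.style={draw,rectangle,minimum size=7mm,inner sep=1pt}}

\title{A Short Proof of the Characterization of Admissible Strategies\\ for Quantitative Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

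\begin{document}
\maketitle

\begin{abstract}
When a reactive system cannot guarantee its task, it can still play an \emph{admissible} strategy, one that no other strategy weakly dominates. For turn-based quantitative reachability games, Muvvala, Ho and Lahijanian characterize these strategies by a condition on the adversarial and cooperative values of histories, as Brenguier, P\'erez, Raskin and Sankur did for infinite-duration games. We give a short proof of this characterization directly from the definitions. Each direction rests on one comparison between the worst case of one strategy and the best case of another. The case distinctions, $\varepsilon$-optimal strategies and auxiliary strategy classes of the earlier proofs are not needed. For finite games with positive system costs, we then deduce that some memoryless strategy is both admissible and worst-case optimal. We also show that the published characterization of \emph{admissible winning} strategies needs a termination condition, and we prove the corrected statement.
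\end{abstract}

\section{Introduction}

Reactive synthesis treats the design of a controller as a game between a System (Sys) and an Environment (Env). In a quantitative reachability game, Sys wants to reach a goal at low total cost. Planning only for the worst case gives no guidance when the goal cannot be forced, and it ignores any help that Env may offer. \emph{Admissibility} addresses both points. It rejects a strategy exactly when another one is never more costly and is sometimes cheaper.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,auto]
  \node[env,double] (f) at (-2,0) {$f$};
  \node[sys] (s) at (0,0) {$s$};
  \node[env] (e) at (2,0) {$e$};
  \node[sys,double] (g) at (4,0) {$f'$};
  \draw (0,0.9) -- (s);
  \path (s) edge node[above] {2} (f)
        (s) edge[bend left] node {1} (e)
        (e) edge[bend left] node {0} (s)
        (e) edge node {0} (g);
\end{tikzpicture}
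\caption{Fetch or ask. Circles belong to Sys, squares to Env, and double borders mark goals.}
\label{fig:ask}
\end{figure}

In Fig.~\ref{fig:ask}, a robot needs a part. It can fetch the part at cost 2, or ask a human for it at cost 1. The human may hand it over or ignore the request. Fetching at once is admissible, because every alternative risks a higher cost. Asking persistently is also admissible, because at each step it may cost less than anything the robot can guarantee. The main theorem of \citet[Thm.~3]{mhl} says that these are the only two justifications: a strategy is admissible exactly when one of them applies at each of its decisions. The aim of this paper is a simpler proof of that theorem.

Our contributions are threefold: (i) a short, self-contained proof of the characterization at full strength (Theorem~\ref{thm:adm}), which extends to arbitrary payoffs with one extra clause for unattained values (Corollary~\ref{cor:general}); (ii) for finite games with positive Sys costs, a direct proof that a memoryless admissible winning strategy exists (Theorem~\ref{thm:exist} and Corollary~\ref{cor:win}); and (iii) for the same games, a corrected characterization of admissible winning strategies (Theorem~\ref{thm:win}). All games are turn-based with perfect information, and all strategies are deterministic.

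\paragraph{Related Work.}
Admissibility in graph games with win/lose objectives was developed by \citet{berwanger} and \citet{faella}. \citet{mhl} study it for quantitative reachability. They approach the characterization through two classes of strategies, called strongly cooperative and worst-case cooperative optimal, with an admissibility lemma for each class and a further lemma that negates the condition. We use none of these. \citet{ml} build on that work to synthesize memoryless admissible strategies for robots.

The closest work is that of \citet[Thm.~11]{bprs}, who proved the same characterization earlier for real-valued payoffs, assuming that worst-case optimal strategies exist. Theirs is the simplest previous proof we know, and Section~\ref{ssec:compare} compares it with ours. We keep two of its devices: replacing a strategy from one history onward, and examining the history at which two plays separate. Comparing a worst case with a best case at such a history is also a known idea. \citet{bjprv} use comparisons of this kind as witnesses of non-dominance and non-admissibility, and they define the obvious dominance of \citet{li}. Our contribution is the shorter derivation of the characterization from these ingredients.

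\section{Problem Formulation}

We use the model of \citet{mhl}. There, distinct actions at a state lead to distinct successors, so we identify actions with edges.

\subsection{2-Player Quantitative Games and Strategies}

\begin{definition}[Quantitative Reachability Game]
\label{def:game}
A game $\G$ consists of a finite directed graph on states $V = V_s \uplus V_e$, owned by Sys and Env, an initial state $v_0$, goal states $V_f \subseteq V$, and edge costs $C$. Every edge joins states of different players. The states without outgoing edges are exactly the goals. The cost $C(v,w)$ is a positive integer if $v \in V_s$, and is $0$ if $v \in V_e$.
\end{definition}

A \emph{play} is a path from $v_0$ that is infinite or ends in a goal. Its \emph{payoff} $\Val(P) \in \mathbb{N} \cup \{\infty\}$ is its total cost, which is $\infty$ exactly for infinite plays. A \emph{history} $h$ is a nonempty finite prefix of a play, and that play is said to pass \emph{through} $h$. We call $h$ a \emph{Sys history} if its last state $\last(h)$ is in $V_s$. Every history counts as an extension of itself.

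\begin{definition}[Strategy]
A \emph{strategy} of a player assigns a successor of $\last(h)$ to each history $h$ that ends in a non-goal state of that player. It is \emph{memoryless} if the choice depends only on $\last(h)$. It is \emph{compatible} with a history or play if it prescribes all of that player's moves along it.
\end{definition}

Let $\Sigma$ and $\Tau$ be the sets of Sys and Env strategies. The \emph{plays of} $\sigma$ are those compatible with it. We write $P^h(\sigma,\tau)$ for the play that starts with $h$ and then follows $\sigma \in \Sigma$ and $\tau \in \Tau$, and we abbreviate $\Val(P^{v_0}(\sigma,\tau))$ to $\Val(\sigma,\tau)$.

\begin{definition}[Values]
The \emph{cooperative} and \emph{adversarial} values of $\sigma$ at $h$ are
\[
\cVal(h,\sigma) = \inf_{\tau \in \Tau} \Val(P^h(\sigma,\tau)), \qquad
\aVal(h,\sigma) = \sup_{\tau \in \Tau} \Val(P^h(\sigma,\tau)).
\]
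Let $\aVal(h) = \inf_{\sigma \in \Sigma} \aVal(h,\sigma)$. The strategies attaining this infimum are \emph{worst-case optimal} at $h$, and they form the set $\wco(h)$. The \emph{adversarial-cooperative} value is
\[
\acVal(h) = \inf_{\sigma \in \wco(h)} \cVal(h,\sigma).
\]
\end{definition}

The set $\wco(h)$ is nonempty, since every nonempty subset of $\mathbb{N} \cup \{\infty\}$ has a least element. Values at $h$ depend only on choices made at extensions of $h$. If $\sigma$ is compatible with $h$, then $\cVal(h,\sigma)$ and $\aVal(h,\sigma)$ are the infimum and supremum of the payoffs of its plays through $h$.

\subsection{Dominance and Admissibility}

\begin{definition}[Admissible Strategy]
Write $\sigma' \succeq \sigma$ if $\Val(\sigma',\tau) \le \Val(\sigma,\tau)$ for all $\tau \in \Tau$. If, in addition, the inequality is strict for some $\tau$, then $\sigma'$ \emph{weakly dominates} $\sigma$. A strategy is \emph{admissible} if no strategy weakly dominates it.
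\end{definition}

\begin{definition}[Admissible Winning Strategy \citep{mhl}]
An admissible strategy $\sigma$ is \emph{admissible winning} if $\aVal(h,\sigma) < \infty$ at every history $h$ that is compatible with $\sigma$ and has $\aVal(h) < \infty$.
\end{definition}

\begin{problem}
Characterize the admissible and the admissible winning strategies of $\G$ in terms of values, and show that both exist.
\end{problem}

Sections~\ref{sec:adm} and~\ref{sec:win} treat the two notions in turn. The main theorem is proved in full where it is stated. The proofs of its consequences are in the Appendix.

\section{Admissible Strategies}
\label{sec:adm}

We first prove the characterization and compare the proof with the earlier one. We then use it to construct an admissible strategy.

\subsection{Characterization of Admissible Strategies}

Once two strategies make different moves, Env can help one and obstruct the other. From that point on, a rival can dominate $\sigma$ only if its worst case is no higher than the best case of $\sigma$. The first alternative below says that no strategy passes this test. The second says that those which pass it merely tie with $\sigma$.

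\begin{theorem}[{\citealp[Thm.~3]{mhl}}]
\label{thm:adm}
A Sys strategy $\sigma$ in $\G$ is admissible if and only if every Sys history $h$ compatible with $\sigma$ satisfies
\begin{subequations}
\label{eq:adm}
\begin{align}
& \cVal(h,\sigma) < \aVal(h), \quad \text{or} \label{eq:a}\\
& \aVal(h) = \aVal(h,\sigma) = \cVal(h,\sigma) = \acVal(h). \label{eq:b}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\sigma$ be admissible, and let \eqref{eq:a} fail at $h$. Take any $\sigma' \in \wco(h)$ and reset it to agree with $\sigma$ on the histories that do not extend $h$. Its values at $h$ are unchanged. If $\tau$ is not compatible with $h$, then $\sigma$ and $\sigma'$ give the same play against $\tau$. If it is, both plays pass through $h$, and
\begin{equation}
\label{eq:nec}
\Val(\sigma',\tau) \le \aVal(h) \le \cVal(h,\sigma) \le \Val(\sigma,\tau).
\end{equation}
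So $\sigma' \succeq \sigma$, and admissibility forces equality throughout \eqref{eq:nec}. Thus all plays of $\sigma$ and of $\sigma'$ through $h$ have payoff $\aVal(h)$. Since $\sigma'$ was arbitrary in the nonempty set $\wco(h)$, this is \eqref{eq:b}.

\emph{Sufficiency.} Let $\sigma$ satisfy the condition, let $\sigma' \succeq \sigma$, and take any $\tau$ against which their plays differ. The longest common prefix $h$ of these plays is a Sys history with $\sigma(h) \ne \sigma'(h)$. Any play of $\sigma'$ through $h$ and any play of $\sigma$ through $h$ separate at this Sys move, so one Env strategy is compatible with both. As $\sigma' \succeq \sigma$, the former costs no more than the latter. Hence
\begin{equation}
\label{eq:suf}
\aVal(h) \le \aVal(h,\sigma') \le \cVal(h,\sigma).
\end{equation}
This excludes \eqref{eq:a}, so \eqref{eq:b} holds. The two ends of \eqref{eq:suf} are then equal, so $\sigma' \in \wco(h)$, and
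\[
\Val(\sigma,\tau) \le \aVal(h,\sigma) = \acVal(h) \le \cVal(h,\sigma') \le \Val(\sigma',\tau).
\]
Thus $\sigma'$ is never strictly better than $\sigma$.
\end{proof}

\subsection{Comparison and General Payoffs}
\label{ssec:compare}

For necessity, \citet{bprs} first rewrite the negation of \eqref{eq:adm} as two cases (their Lemma~12). They then build a dominating strategy for each case, using $\varepsilon$-optimal choices in the second. We never negate \eqref{eq:b}. Admissibility is applied to all worst-case optimal continuations at once, and the three equalities follow from the single chain \eqref{eq:nec}.

For sufficiency, they treat \eqref{eq:a} and \eqref{eq:b} separately, each with $\varepsilon$-optimal opponents. In the second case they bound the adversarial value at every later prefix of the rival play. They then construct a third strategy, which follows that play and falls back on a worst-case optimal strategy after any deviation. We derive \eqref{eq:suf} before looking at the condition. It eliminates the first case, and it shows that the rival $\sigma'$ is \emph{itself} worst-case optimal at $h$. Both the analysis of prefixes and the third strategy become unnecessary.

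These savings do not come from the special form of reachability payoffs. The proof uses that form only to know that $\wco(h) \neq \emptyset$, and only for necessity. One more clause removes even this requirement.

\begin{corollary}
\label{cor:general}
Consider a turn-based game on any graph, with any payoff function $\Val$ from plays to $[-\infty,\infty]$, and set $\inf \emptyset = \infty$. A strategy $\sigma$ is admissible if and only if every Sys history $h$ compatible with $\sigma$ satisfies \eqref{eq:a}, \eqref{eq:b}, or
\begin{equation}
\label{eq:c}
\wco(h) = \emptyset \quad \text{and} \quad \cVal(h,\sigma) = \aVal(h).
\end{equation}
\end{corollary}

When worst-case optimal strategies exist at every history, \eqref{eq:c} never applies. Negating payoffs and merging all opponents into Env then gives Theorem~11 of \citet{bprs}.

\subsection{Existence of Admissible Strategies}

We return to the games of Definition~\ref{def:game}. Theorem~\ref{thm:adm} suggests securing the worst case first, and then leaving Env as much room to help as possible.

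\begin{theorem}
\label{thm:exist}
Every game $\G$ of Definition~\ref{def:game} has a memoryless admissible strategy $\sigma^*$ that is worst-case optimal at every history.
\end{theorem}

The proof deletes the Sys edges that raise the adversarial value and follows shortest paths in the remaining graph. The plan of pruning the game and then optimizing cooperatively is due to \citet[proof of Thm.~2]{mhl}. They use it to claim the stronger property of worst-case cooperative optimality, which cannot always be achieved (Section~\ref{sec:examples}). Theorem~\ref{thm:exist} is enough for the existence statement in their Theorem~4.

\section{Admissible Winning Strategies}
\label{sec:win}

An admissible strategy may forgo a guaranteed win for the chance of a cheaper one. The strategy $\sigma^*$ never does, because $\aVal(h,\sigma^*) = \aVal(h)$ for all $h$. This gives the existence statement of \citet[Lemma~6]{mhl}.

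\begin{corollary}
\label{cor:win}
Every game $\G$ of Definition~\ref{def:game} has a memoryless admissible winning strategy.
\end{corollary}

Let $a(v)$ be the adversarial value of the game started at $v$, and let $V_{win} = \{v \mid a(v) < \infty\}$ be the \emph{winning region}. To win from this region, a strategy must stay inside it and must also finish.

\begin{theorem}
\label{thm:win}
A Sys strategy $\sigma$ in a game $\G$ of Definition~\ref{def:game} is admissible winning if and only if both of the following hold.
\begin{enumerate}
\item[(i)] At every Sys history $h$ compatible with $\sigma$, either \eqref{eq:b} holds, or \eqref{eq:a} holds together with the implication $\last(h) \in V_{win} \Rightarrow \sigma(h) \in V_{win}$.
\item[(ii)] No infinite play of $\sigma$ stays in $V_{win}$ from some point on.
\end{enumerate}
\end{theorem}

Theorem~6 of \citet{mhl} states this equivalence with (i) alone. That statement is correct when $V_{win}$ contains no cycle, as in a game unrolled up to a cost budget, because (ii) is then automatic. In general (ii) cannot be dropped, as the first example below shows.

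\section{Illustrative Examples}
\label{sec:examples}

We apply the results to two small games. They also explain why Theorems~\ref{thm:exist} and~\ref{thm:win} differ from Theorems~2 and~6 of \citet{mhl}.

\paragraph{Asking Forever.}
In Fig.~\ref{fig:ask} we have $a(s) = a(e) = 2$, so every state is in $V_{win}$. Let $\sigma$ always move from $s$ to $e$. At $h = (se)^k s$,
\[
\cVal(h,\sigma) = k+1 < k+2 = \aVal(h),
\]
and \eqref{eq:b} holds trivially at histories that end in a goal. So $\sigma$ is admissible and satisfies (i). But the play $(se)^\omega$ gives $\aVal(s,\sigma) = \infty$, so $\sigma$ is not admissible winning.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,auto]
  \node[sys] (v) at (0,0) {$v_0$};
  \node[env] (e) at (1.7,0) {$e$};
  \node[sys] (x) at (3.4,1.5) {$x$};
  \node[sys] (y) at (3.4,0) {$y$};
  \node[env] (u) at (5.1,0) {$e'$};
  \node[sys] (z) at (6.8,0) {$z$};
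  \node[env,double] (f) at (5.1,1.5) {$f$};
  \node[sys,double] (g) at (5.1,-1.4) {$f'$};
  \draw (-0.9,0) -- (v);
  \path (v) edge node {1} (e)
        (e) edge node {0} (x)
        (e) edge node[below] {0} (y)
        (x) edge node {3} (f)
        (y) edge node {2} (f)
        (y) edge node[below] {1} (u)
        (u) edge node[below] {0} (z)
        (u) edge node {0} (g)
        (z) edge node[swap] {2} (f);
\end{tikzpicture}
\caption{A game with no worst-case cooperative optimal strategy.}
\label{fig:mix}
\end{figure}

\paragraph{Using Both Alternatives.}
In Fig.~\ref{fig:mix}, Sys has a single decision, at $g = v_0\,e\,y$. Strategy $\sigma_1$ moves to $f$, and its plays cost 3 or 4. Strategy $\sigma_2$ moves to $e'$, and its plays cost 2 or 4.

A strategy $\sigma$ is \emph{worst-case cooperative optimal} if $\aVal(h,\sigma) = \aVal(h)$ and $\cVal(h,\sigma) = \acVal(h)$ at all histories compatible with it. Here both strategies are in $\wco(v_0)$, so $\acVal(v_0) = 2$, which only $\sigma_2$ attains. However, $\aVal(g) = 3$, which only $\sigma_1$ attains. So no strategy is worst-case cooperative optimal, contrary to Theorem~2 of \citet{mhl}.

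Theorem~\ref{thm:exist} yields $\sigma^* = \sigma_1$, which satisfies \eqref{eq:a} at $v_0$ and \eqref{eq:b} at $g$. This strategy is not \emph{strongly cooperative} either. That notion requires \eqref{eq:a} whenever some play through $h$ costs less than $\aVal(h)$, as one does at $g$. Hence the two classes together do not cover all admissible strategies.

\section{Conclusion}

The characterization of admissible strategies follows from one worst-case versus best-case comparison in each direction. The argument needs no determinacy theorem or value iteration, and it applies to arbitrary payoffs once unattained values are accounted for. In finite reachability games with positive Sys costs, it leads to a memoryless admissible winning strategy and to a corrected description of all admissible winning strategies. We have not treated the budgeted synthesis algorithms of \citet{mhl}; revisiting them with this argument is a natural next step.

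\appendix
\section{Appendix: Proofs of the Consequences}

\subsection{Proof of Corollary~\ref{cor:general}}

\begin{proof}
Let $\sigma$ be admissible, and let \eqref{eq:a} fail at $h$. If $\wco(h) \ne \emptyset$, the proof of Theorem~\ref{thm:adm} gives \eqref{eq:b}. Suppose $\wco(h) = \emptyset$. If $\aVal(h) < \cVal(h,\sigma)$, then some $\sigma'$ has $\aVal(h,\sigma') < \cVal(h,\sigma)$, and switching from $\sigma$ to $\sigma'$ at $h$ weakly dominates $\sigma$. This is impossible, so \eqref{eq:c} holds.

For the converse, derive \eqref{eq:suf} as before. It excludes \eqref{eq:a}. It also excludes \eqref{eq:c}, since equality of its two ends puts $\sigma'$ in $\wco(h)$. So \eqref{eq:b} holds, and the proof ends as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

\begin{proof}
Write $C(h)$ for the total cost of $h$, so that $\aVal(h) = C(h) + a(\last(h))$. We have $a = 0$ on $V_f$. From a state $v \notin V_f$, Sys can choose its continuation independently after each possible first move. Therefore
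\begin{equation}
\label{eq:bellman}
a(v) = \min_{w} \big(C(v,w) + a(w)\big) \ \text{ if } v \in V_s,
\qquad
a(v) = \max_{w} a(w) \ \text{ if } v \in V_e,
\end{equation}
where $w$ ranges over the successors of $v$. Thus a Sys move never lowers $\aVal$, and an Env move never raises it.

Call a Sys edge \emph{tight} if it attains the minimum in \eqref{eq:bellman}, that is, if it leaves $\aVal$ unchanged (possibly at $\infty$). Let $H$ be the graph of all tight Sys edges and all Env edges. Every non-goal state has a successor in $H$. If a play continues $h$ inside $H$, each of its prefixes $g$ extending $h$ has $C(g) \le \aVal(g) \le \aVal(h)$. Hence
\begin{equation}
\label{eq:H}
\text{every play that continues $h$ inside $H$ costs at most $\aVal(h)$.}
\end{equation}

\emph{The strategy.} Let $d(v)$ be the least cost of a path from $v$ to $V_f$ in $H$, or $\infty$ if there is none. At each $v \in V_s \setminus V_f$, let $\sigma^*$ take a fixed edge $(v,w)$ of $H$ that minimizes $C(v,w) + d(w)$. This strategy is memoryless, and \eqref{eq:H} gives $\sigma^* \in \wco(h)$ for every $h$. If Env chooses its edges by the same rule, then $C(g) + d(\last(g))$ stays constant along the play from $h$, so the play costs at most $C(h) + d(\last(h))$. Therefore
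\begin{equation}
\label{eq:short}
\cVal(h,\sigma^*) \le \Val(P) \quad \text{for every play $P$ that continues $h$ inside $H$.}
\end{equation}

\emph{Admissibility.} Fix a history $h$. Since $\sigma^* \in \wco(h)$,
\[
\acVal(h) \le \cVal(h,\sigma^*) \le \aVal(h,\sigma^*) = \aVal(h).
\]
If the two ends are equal, then \eqref{eq:b} holds.

Otherwise, some play $P = P^h(\sigma',\tau)$ with $\sigma' \in \wco(h)$ costs less than $\aVal(h)$. Every prefix $g$ of $P$ extending $h$ has $\aVal(g) \le \aVal(g,\sigma') \le \aVal(h)$. The play $P$ is finite and $\aVal(P) = \Val(P)$, so there is a shortest such prefix $g$ with $\aVal(g) < \aVal(h)$. No move between $h$ and $g$ raises $\aVal$, so all these moves lie in $H$. Continue $g$ inside $H$ in any way. By \eqref{eq:H}, the resulting play costs at most $\aVal(g) < \aVal(h)$, and \eqref{eq:short} gives \eqref{eq:a}.

By Theorem~\ref{thm:adm}, $\sigma^*$ is admissible.
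\end{proof}

\subsection{Proof of Theorem~\ref{thm:win}}

\begin{proof}
Note that $\aVal(h) < \infty$ exactly when $\last(h) \in V_{win}$.

Let $\sigma$ be admissible winning. Theorem~\ref{thm:adm} gives \eqref{eq:adm}. If $h$ is compatible with $\sigma$ and ends in $V_{win}$, then $\aVal(h,\sigma) < \infty$. So every play of $\sigma$ through $h$ is finite and stays in $V_{win}$ after $h$. This proves (i) and (ii).

Conversely, assume (i) and (ii). By (i) and Theorem~\ref{thm:adm}, $\sigma$ is admissible. No play of $\sigma$ leaves $V_{win}$ after entering it. Indeed, an Env move cannot leave it, by \eqref{eq:bellman}. A Sys move at a history $g$ cannot leave it either: under \eqref{eq:a} this is required by (i), and under \eqref{eq:b} it follows from $\aVal(g,\sigma) = \aVal(g) < \infty$.

Now let $h$ be compatible with $\sigma$ and end in $V_{win}$. By (ii), all plays of $\sigma$ through $h$ are finite. A finitely branching tree with no infinite branch is finite (K\H{o}nig's lemma), so there are only finitely many such plays. Hence $\aVal(h,\sigma) < \infty$.
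\end{proof}

\end{document}
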